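\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bm{\theta}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{An Exchange Argument for the Excess Risk of a Neural Choice Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural choice model maps an offered assortment to purchase probabilities. Wang, Cai, Li and Talluri (2023) bound the excess risk of its maximum likelihood estimator independently of the width of the network. Their proof rests on three comparison principles: symmetrization, scalar contraction, and a vector contraction whose constant comes from the sharp Khintchine inequality. In this paper we replace all three by one elementary inequality for exchangeable pairs, proved by swapping the two members of the pair. Pairing an observation with an independent copy removes the loss function, and pairing a random sign with its negative removes a ReLU. The result is a short proof of the full theorem, with smaller constants, that imports only McDiarmid's inequality.
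\end{abstract}

\section{Introduction}
How many transactions does a seller need in order to fit a neural network to customer choices? How much probability theory does it take to find out? \citet{wang2023} answer the first question for their Gated-Assort-Net. Suppose there are $n$ products, $m$ samples and $L$ layers, and that the weights, the biases and the loss are bounded by $\bar W$, $\bar b$ and $C$. Their Theorem~1 compares the risk of the fitted parameter $\hat{\bt}$ with that of the best parameter $\bt^*$: with probability $1-\delta$,
\begin{equation}
R(\hat{\bt})\le R(\bt^*)+\frac{4n}{\sqrt m}\left(\bar b\,\frac{(2\bar W)^L-1}{2\bar W-1}+(2\bar W)^L\sqrt{2\log(2n)}\right)+5C\sqrt{\frac{2\log(8/\delta)}{m}}.
\label{eq:original}
\end{equation}

This paper is about the second question. A proof of \eqref{eq:original} faces three obstacles. First, the distribution of the data is unknown. Second, the softmax loss couples all $n$ outputs. Third, each layer is nonlinear and may be arbitrarily wide. The existing proof uses a separate comparison principle for each obstacle, and we show that one is enough.

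Specifically, the paper does the following:
\begin{enumerate}
\item We prove an \emph{exchange inequality} (Lemma~\ref{lem:exchange}). Its proof consists of one swap of variables and one coin toss between two maximizers.
\item We use it to prove \eqref{eq:original} for all depths and widths. The term $\log(2n)$ improves to $\log(n+1)$, and the last term improves to $C\sqrt{2\log(1/\delta)/m}$.
\item We clarify the role of $C$, and we adapt the proof to residual networks and to small assortments.
\end{enumerate}
The recursion over the layers is the classical one, and we do not improve the order of \eqref{eq:original} in general. The gain is in the length of the argument and in what it depends on.

\section{Literature Review}
We review the work on the model first, and then the tools used to analyze it.

\subsection{Generalization of Neural Choice Models}
The architectures considered here come from \citet{cai2022} and \citet{wang2023}. Generalization bounds for other neural choice models are given by \citet{wang2018} and \citet{aouad2022}. The method of peeling a norm-bounded network one layer at a time appears in \citet{bartlett2002} and \citet{neyshabur2015}, and \citet{golowich2018} sharpen its dependence on the depth. Our Lemma~\ref{lem:peel} is this peeling argument, as in \citet{wang2023}, with the exponential moment bound of \citet{massart2000} at the input layer.

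\subsection{Comparison Inequalities}
\noindent\textbf{Scalar Contraction:} The contraction principle for Rademacher averages is in \citet{ledoux1991}. \citet{meir2003} prove a version of it by changing one summand at a time and comparing two maximizers. We borrow both devices.

\medskip
\noindent\textbf{Vector Contraction:} \citet{maurer2016} treats losses that are Lipschitz in the Euclidean norm. His constant $\sqrt2$, which \citet{wang2023} use, is the optimal Khintchine constant of \citet{szarek1976}. The result closest to ours is the comparison lemma of \citet{bertsimas2020} for losses that are Lipschitz in the maximum norm, the norm that we also use. \citet{foster2019} obtain a better dependence on the number of outputs by chaining, at the price of logarithmic factors in the sample size. All of these inequalities start from a process that has already been symmetrized.

\medskip
\noindent\textbf{Exchangeable Pairs:} Swapping a training point with a test point is the basic identity of algorithmic stability \citep{bousquet2002}. Writing a centered variable as a conditional increment of an exchangeable pair goes back to \citet{stein1986}.

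\medskip
Lemma~\ref{lem:exchange} applies the swap to the maximizers in the Meir--Zhang argument. In this way contraction acts on the empirical process itself, and no symmetrization is needed beforehand. We are not aware of an earlier statement of this combination.

\section{Problem Setup}
An assortment is a nonempty set $\mathcal S\subseteq\{1,\dots,n\}$ of products, and $\bm S\in\{0,1\}^n$ is its indicator vector. An observation $x=(i,\bm S)$ records an assortment and the product $i\in\mathcal S$ chosen from it. The dataset $\mathcal D$ consists of $m$ independent observations $x_k=(i_k,\bm S_k)$ with a common distribution $\mathcal P$. Nothing is assumed about $\mathcal P$.

\section{Neural Choice Model}
\subsection{The Gated-Assort-Net}
Fix $L\ge1$ and widths $n_0,\dots,n_L$, which are arbitrary except that $n_0=n_L=n$. The parameter $\bt$ collects the matrices $\bm W_l\in\R^{n_l\times n_{l-1}}$ and the vectors $\bm b_l\in\R^{n_l}$. The layers $\bm z_l=\bm z_l(\bm S;\bt)$ and the choice probabilities are
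\[
\bm z_0=\bm S,\qquad \bm z_l=(\bm W_l\bm z_{l-1}+\bm b_l)^+,\qquad
g_i(\bm S;\bt)=\frac{\exp(z_{L,i})}{\sum_{j\in\mathcal S}\exp(z_{L,j})}\quad(i\in\mathcal S),
\]
where $t^+=\max\{t,0\}$ acts coordinatewise, and $g_i=0$ for $i\notin\mathcal S$. With $\bm w_{l,j}^\top$ denoting row $j$ of $\bm W_l$, the parameter ranges over the compact set
\[
\Theta\coloneqq\left\{\bt:\ \|\bm w_{l,j}\|_1\le\bar W\text{ and }|b_{l,j}|\le\bar b\text{ for all }l,j\right\}.
\]

\subsection{Theoretical Analysis}
\label{subsec:theorem}
Define the loss, the expected risk and the empirical risk by
\[
r((i,\bm S);\bt)\coloneqq-\log g_i(\bm S;\bt),\qquad
R(\bt)\coloneqq\E_{x\sim\mathcal P}\,r(x;\bt),\qquad
\hat R_m(\bt)\coloneqq\frac1m\sum_{k=1}^m r(x_k;\bt).
\]
Let $\bt^*$ minimize $R$ over $\Theta$, and let $\hat{\bt}$ be any minimizer of $\hat R_m$ over $\Theta$. If every coordinate of $\bm z_L$ moves by at most $t$, then the numerator and the denominator of $g_i$ are each multiplied by a factor in $[e^{-t},e^t]$. Hence, for $x=(i,\bm S)$,
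\begin{equation}
|r(x;\bt)-r(x;\bt')|\le2\,\|\bm z_L(\bm S;\bt)-\bm z_L(\bm S;\bt')\|_\infty.
\label{eq:lip}
\end{equation}
The proof of the theorem uses no other property of the softmax. Put
\[
K\coloneqq\bar b\sum_{l=0}^{L-1}(2\bar W)^l+(2\bar W)^L\sqrt{2\log(n+1)}.
\]

\begin{theorem}
\label{thm:main}
Let $C$ be a constant such that $|r(x;\bt)-r(x;\bt^*)|\le C$ for all $\bt\in\Theta$ and all $x$ in the support of $\mathcal P$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\hat{\bt})\le R(\bt^*)+\frac{4nK}{\sqrt m}+C\sqrt{\frac{2\log(1/\delta)}{m}}.
\]
\end{theorem}

Since $r\ge0$, any upper bound on the loss is an admissible $C$. Since also $n+1\le2n$, Theorem~\ref{thm:main} implies \eqref{eq:original}. Subsection~\ref{subsec:C} treats a bound that is known only on the observed samples.

The complete proof is in Appendix~\ref{apnx:proof}, and Table~\ref{tab:compare} compares it with the original one. Using the lemma of \citet{bertsimas2020} in place of Maurer's would already avoid the Khintchine inequality. That route would still symmetrize first and then contract the Rademacher complexity of the loss class. Our proof never forms this quantity, and Lemma~\ref{lem:exchange} does both jobs at about the cost of proving scalar contraction alone.

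\begin{table}[ht!]
\centering\small
\begin{tabular}{l|l|l}
\toprule
Step & \citet{wang2023} & This paper\\
\midrule
Introducing signs & symmetrization (within [SB, Theorem 26.5]) & Lemma~\ref{lem:exchange}\\
Removing the loss & \citet{maurer2016}, which uses \citet{szarek1976} & same use of Lemma~\ref{lem:exchange}\\
Removing a ReLU & scalar contraction ([SB, Lemma 26.9]) & Lemma~\ref{lem:exchange}\\
Lipschitz constant & gradient of the softmax loss & inequality \eqref{eq:lip}\\
Weights and inputs & peeling and [SB, Lemma 26.11] & peeling (Lemma~\ref{lem:peel})\\
Confidence term & three tail bounds (within [SB, Theorem 26.5]) & one tail bound\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. [SB] stands for \citet{shalev2014}.}
\label{tab:compare}
\end{table}

As in \citet{wang2023}, the theorem can be restated in terms of the Kullback--Leibler divergence. Let $\mathcal P_{\bm S}$ be the true distribution of the choice given $\bm S$.

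\begin{corollary}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\E_{\bm S}\,\mathrm{KL}\big(\mathcal P_{\bm S},g(\bm S;\hat{\bt})\big)\le
\E_{\bm S}\,\mathrm{KL}\big(\mathcal P_{\bm S},g(\bm S;\bt^*)\big)+\frac{4nK}{\sqrt m}+C\sqrt{\frac{2\log(1/\delta)}{m}}.
\]
\end{corollary}
\begin{proof}
The difference $R(\bt)-\E_{\bm S}\,\mathrm{KL}(\mathcal P_{\bm S},g(\bm S;\bt))$ is the conditional entropy of the choice given $\bm S$, which does not depend on $\bt$.
\end{proof}

\section{Extensions and Discussions}
The remarks in this section are not needed for the proof of Theorem~\ref{thm:main}.

\subsection{Bounding the Loss Only on the Training Data}
\label{subsec:C}
\citet{wang2023} phrase their assumption on $C$ for observations in $\mathcal D$. We have read it as covering every observation that can occur. One may instead read it as allowing a number $C_{\mathcal D}$ that bounds $r(x_k;\bt)$, for all $\bt\in\Theta$, only on the realized samples. Theorem~\ref{thm:main} gives this version too, whenever some observed assortment has at least two products.

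To see this, let $B_0=1$ and $B_l=\bar WB_{l-1}+\bar b$. By induction $\bm z_l\in[0,B_l]^{n_l}$, so \eqref{eq:lip} shows that $C=2B_L$ is always admissible. Suppose a sample $(i,\bm S)$ offers a product $j\ne i$. Put weight $\bar W$ and bias $\bar b$ along one path from input $j$ to output $j$, and set all other parameters to zero. Then $z_{L,j}=B_L$ and $z_{L,i}=0$, so $C_{\mathcal D}\ge\log(1+e^{B_L})>B_L$. Therefore, on the event of Theorem~\ref{thm:main} with $C=2B_L$, inequality \eqref{eq:original} holds with $C_{\mathcal D}$.

If all observed assortments are singletons, this reading of \eqref{eq:original} can be false. Take $n=2$ and $B_L>0$, let $\mathcal S$ be $\{1\}$ or $\{1,2\}$ with equal probability, and let product $1$ always be chosen. With probability $2^{-m}$ only $\{1\}$ is observed. Then $C_{\mathcal D}=0$ is allowed, and $\bt=\bm0$ minimizes $\hat R_m$. Its excess risk is $\frac12\log\frac{2}{1+e^{-B_L}}>0$, which contradicts \eqref{eq:original} for large $m$ and $\delta<2^{-m}$.

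\subsection{Residual Networks}
The Res-Assort-Net has $n_l=n$ and $\bm z_l=(\bm W_l\bm z_{l-1}+\bm b_l)^++\bm z_{l-1}$. Since $(s+t)^+\le s^++t^+$, the extra term adds at most $\rho_{l-1}$ to the right side of \eqref{eq:recursion} below. So Theorem~\ref{thm:main} holds for this model with $2\bar W+1$ in place of $2\bar W$ in $K$. This makes explicit an extension that \citet{wang2023} indicate.

\subsection{Small Assortments}
Only the coordinates in $\mathcal S$ matter in \eqref{eq:lip}, so we may set the other coordinates of $\bm u_k$ to zero when deriving \eqref{eq:mean} below. Product $j$ then appears only in the $m_j$ samples that offer it, and by Lemma~\ref{lem:peel} its term is at most $K\sqrt{m_j}$ given the data. The Cauchy--Schwarz and Jensen inequalities give $\E\sum_j\sqrt{m_j}\le\sqrt{nm\,\E|\mathcal S|}$. Thus the factor $4n$ in Theorem~\ref{thm:main} can be replaced by $4\sqrt{n\,\E|\mathcal S|}$.

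\section{Conclusion and Future Directions}
Symmetrization and contraction are two cases of one inequality for exchangeable pairs. With this inequality, the excess risk bound for the neural choice model reduces to a linear recursion and one tail bound. We leave two questions open:
\begin{itemize}
\item \textbf{Number of products.} The inequality of \citet{foster2019} replaces the factor $n$ by $\sqrt n$, up to logarithms. Can an exchange argument achieve this without chaining?
\item \textbf{Other pairs.} We use only independent copies and sign flips. One step of any stationary reversible Markov chain on assortments is also an exchangeable pair, and it may suit structured assortment distributions.
\end{itemize}

\appendix

\section{Proof for Subsection~\ref{subsec:theorem}}
\label{apnx:proof}
All random variables below take finitely many values, and all maxima are of continuous functions on compact sets. A \emph{sign} is a uniform random element of $\{-1,1\}$.

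\begin{definition}[Exchangeable Pair]
A pair $(x,x')$ of random variables is exchangeable if it has the same distribution as $(x',x)$.
\end{definition}

We need two examples: a variable with an independent copy of itself, and a sign with its negative.

\begin{lemma}[Exchange Inequality]
\label{lem:exchange}
Let $(x_1,x_1'),\dots,(x_m,x_m')$ be independent exchangeable pairs, and let $\mathcal A$ be a nonempty compact metric space. For each $k$ and each value $x$ of $x_k$, let $h_k(x;\cdot):\mathcal A\to\R$ and $\bm u_k(x;\cdot):\mathcal A\to\R^d$ be continuous, with
\[
|h_k(x;a)-h_k(x;a')|\le\|\bm u_k(x;a)-\bm u_k(x;a')\|_\infty\qquad\text{for all }a,a'\in\mathcal A.
\]
Let $\bm\epsilon_1,\dots,\bm\epsilon_m\in\{-1,1\}^d$ consist of independent signs, independent of the pairs. Then
\[
\E\max_{a\in\mathcal A}\sum_{k=1}^m\E\big[h_k(x_k';a)-h_k(x_k;a)\,\big|\,x_k\big]
\le2\,\E\max_{a\in\mathcal A}\sum_{k=1}^m\bm\epsilon_k^\top\bm u_k(x_k;a).
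\]
\end{lemma}

\begin{proof}
We replace the $k$-th summand on the left by $2\bm\epsilon_k^\top\bm u_k(x_k;a)$, for $k=1,\dots,m$ in turn. At step $k$, condition on all variables with another index. The other summands then add up to a fixed continuous function $T(a)$. Dropping the index $k$, it suffices to show that
\begin{equation}
\E\max_a\Big(T(a)+\E\big[h(x';a)-h(x;a)\,\big|\,x\big]\Big)\le\E\max_a\Big(T(a)+2\bm\epsilon^\top\bm u(x;a)\Big).
\label{eq:onestep}
\end{equation}
For each value of $x$, choose a maximizer $a_x$ on the left. Swapping $x$ and $x'$ gives $\E\,T(a_x)=\E\,T(a_{x'})$ and $\E\,h(x';a_x)=\E\,h(x;a_{x'})$. So the left side of \eqref{eq:onestep} equals
\begin{align*}
\E\big[T(a_x)+h(x';a_x)-h(x;a_x)\big]
&=\E\left[\frac{T(a_x)+T(a_{x'})}{2}+h(x;a_{x'})-h(x;a_x)\right]\\
&\le\E\left[\frac{T(a_x)+T(a_{x'})}{2}+\|\bm u(x;a_{x'})-\bm u(x;a_x)\|_\infty\right].
\end{align*}
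Now fix $(x,x')$. Choose a coordinate $j$, and name the two points $a_x,a_{x'}$ as $a(1),a(-1)$, in such a way that the norm equals $u_j(x;a(1))-u_j(x;a(-1))$. Let the sign $\epsilon_j$ select one of the two points. The other signs have mean zero and are independent of this selection, so the last bracket equals
\[
\E_{\bm\epsilon}\Big[T\big(a(\epsilon_j)\big)+2\bm\epsilon^\top\bm u\big(x;a(\epsilon_j)\big)\Big]
\le\E_{\bm\epsilon}\max_a\Big(T(a)+2\bm\epsilon^\top\bm u(x;a)\Big).
\]
Averaging over $(x,x')$ proves \eqref{eq:onestep}.
\end{proof}

The sign flip handles the layers of the network.

\begin{lemma}
\label{lem:peel}
For fixed $\bm S_1,\dots,\bm S_m$, independent signs $\epsilon_1,\dots,\epsilon_m$ and every product $j$,
\[
\E\max_{\bt\in\Theta}\sum_{k=1}^m\epsilon_kz_{L,j}(\bm S_k;\bt)\le K\sqrt m.
\]
\end{lemma}

\begin{proof}
Put $\bm Z_l(\bt)=\sum_k\epsilon_k\bm z_l(\bm S_k;\bt)$ and $\rho_l=\E\max_{\bt,j}Z_{l,j}(\bt)^+$. We show that $\rho_L\le K\sqrt m$.

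Let $l\ge1$. Since $\bm Z_l(\bm0)=\bm0$, the positive part in $\rho_l$ can be dropped. Thus $\rho_l=\E\max_a\sum_k\epsilon_kv_k(a)^+$, where $a=(\bt,j)$ and $v_k(a)=\bm w_{l,j}^\top\bm z_{l-1}(\bm S_k;\bt)+b_{l,j}$. Apply Lemma~\ref{lem:exchange} with $d=1$, with $x_k$ a sign and $x_k'=-x_k$, and with $h_k(x;a)=-\frac12x\,v_k(a)^+$ and $u_k(x;a)=\frac12v_k(a)$. Here $h_k(x_k';a)-h_k(x_k;a)=x_kv_k(a)^+$, so
\begin{equation}
\rho_l\le\E\max_a\sum_k\epsilon_kv_k(a)
\le\bar W\,\E\max_{\bt}\|\bm Z_{l-1}(\bt)\|_\infty+\bar b\,\E\Big|\sum_k\epsilon_k\Big|
\le2\bar W\rho_{l-1}+\bar b\sqrt m.
\label{eq:recursion}
\end{equation}
The last step uses $|t|=t^++(-t)^+$, the symmetry of the signs, and $\E(\sum_k\epsilon_k)^2=m$.

At the input layer, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give, for $\lambda>0$,
\[
e^{\lambda\rho_0}\le1+\sum_{j=1}^n\E\,e^{\lambda Z_{0,j}}\le(n+1)\,e^{\lambda^2m/2}.
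\]
Taking $\lambda=\sqrt{2\log(n+1)/m}$ yields $\rho_0\le\sqrt{2m\log(n+1)}$. Iterating \eqref{eq:recursion} then gives $\rho_L\le K\sqrt m$.
\end{proof}

The independent copy handles the loss. We also use the inequality of \citet{mcdiarmid1989}: if $F$ is a function of $m$ independent variables, and changing any one of them changes $F$ by at most $c$, then $F\le\E F+c\sqrt{m\log(1/\delta)/2}$ with probability at least $1-\delta$.

\medskip
\noindent\textbf{Proof for Theorem~\ref{thm:main}}
\begin{proof}
Define
\[
F=\max_{\bt\in\Theta}\sum_{k=1}^m\Big[\big(R(\bt)-r(x_k;\bt)\big)-\big(R(\bt^*)-r(x_k;\bt^*)\big)\Big].
\]
Taking $\bt=\hat{\bt}$ and using $\hat R_m(\hat{\bt})\le\hat R_m(\bt^*)$ shows that $m\big(R(\hat{\bt})-R(\bt^*)\big)\le F$.

The terms with $\bt^*$ do not depend on $\bt$ and have mean zero. Apply Lemma~\ref{lem:exchange} on $\mathcal A=\Theta$, with $x_k'$ an independent copy of $x_k$, $h_k=r$ and $\bm u_k=2\bm z_L$. Its hypothesis is \eqref{eq:lip}. Together with Lemma~\ref{lem:peel}, applied conditionally on the data, it gives
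\begin{equation}
\E F=\E\max_{\bt}\sum_{k=1}^m\big(R(\bt)-r(x_k;\bt)\big)
\le4\sum_{j=1}^n\E\max_{\bt}\sum_{k=1}^m\epsilon_{k,j}\,z_{L,j}(\bm S_k;\bt)
\le4nK\sqrt m,
\label{eq:mean}
\end{equation}
where we bounded the maximum of the sum over $j$ by the sum of the maxima.

Finally, changing one observation changes $F$ by at most $2C$. Hence, with probability at least $1-\delta$, we have $F\le4nK\sqrt m+C\sqrt{2m\log(1/\delta)}$. Dividing by $m$ proves the theorem.
\end{proof}

\end{document}
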